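\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{define}{Definition}[section]

\title{Sharp Recovery Conditions for the Two Stage Generalized Block Orthogonal Matching Pursuit (TSGBOMP) Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The nonzero entries of a sparse signal often form clusters whose boundaries are unknown. The TSGBOMP algorithm of Mukhopadhyay and Chakraborty recovers such signals by a coarse search followed by a fine one. For a signal with $K$ blocks, its known guarantee needs a structured restricted isometry constant $\delta$ of order $x_{\min}/(Kx_{\max})$. We show that the correct order is $\kappa/\sqrt K$, where $\kappa$ is the smallest ratio of an end entry of a cluster to the norm of that same cluster. The relative sizes of different clusters play no role. When each cluster is one block, the exact noiseless threshold is $\kappa/\sqrt{4K-2}$. When a cluster may have up to $p$ blocks, we find the threshold up to absolute constants for every $p$, and asymptotically for $p=o(\sqrt K)$. The guarantee is stable under noise and is the same for real and complex data. We also prove that a signal with $r$ clusters and arbitrary magnitudes is recovered within $3r$ iterations if a related isometry constant is below $1/\sqrt{4r-2}$, and that $3r$ iterations can be necessary.
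\end{abstract}

\section{Introduction}
Compressed sensing seeks a sparse vector $x$ from a small number of measurements $y=\Phi x+e$, where $\norm{e}\le\epsilon$. Orthogonal matching pursuit (OMP) builds the support one index at a time, and is commonly analyzed through the restricted isometry constant (RIC) of $\Phi$~\cite{CT,DW}. Mo~\cite{Mo} proved that $\delta_{K+1}<1/\sqrt{K+1}$ is the sharp condition for noiseless recovery of all $K$-sparse vectors in $K$ iterations. When the nonzero entries fill a few blocks of a known partition, block OMP (BOMP)~\cite{EKB} selects a whole block at a time. Wen \emph{et al.}~\cite{Wen} found the corresponding sharp condition, and Li and Wen~\cite{LW} refined its noisy version.

Less is known about pursuits that must also find the block boundaries. Manoj and Kannu~\cite{MK} proposed a sliding block search with a coherence based analysis. Mukhopadhyay and Chakraborty~\cite{MC} introduced TSGBOMP for signals with $K$ blocks of length $b$, grouped into separated clusters of at most $p$ blocks. They analyzed it through the pseudoblock interleaved block RIC (PIBRIC), denoted here by $\delta$. Put $B'=pb-b+1$. In the real case their main result~\cite[Theorem 4.1]{MC} asks for $\delta<1/\sqrt{2K+1}$ and
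\begin{equation}\label{eq:old}
x_{\min}>\delta\sqrt{B'b}\left[\frac{K}{4B'}+\frac{\sqrt{K+1}+1}{1+\delta}\right]x_{\max}
+\frac{\sqrt{2(1+B')(1+\delta)}\,\epsilon}{1-\delta\sqrt{2K+1}},
\end{equation}
where $x_{\min}$ and $x_{\max}$ are the extreme nonzero magnitudes of $x$. The complex case has a separate condition. Even without noise, \eqref{eq:old} forces $\delta<4\sqrt p\,x_{\min}/(Kx_{\max})$. Thus the effective requirement has order $1/K$, and no positive $\delta$ serves for all signals. We know of no later improvement of this guarantee. Model based algorithms~\cite{BCDH,CIHB}, and OMP run for a large multiple of the sparsity~\cite{Zhang}, succeed with isometry constants independent of $K$. Those results concern other procedures, and we shall see that TSGBOMP with $K$ iterations has no such guarantee.

This paper makes four contributions. 1) We replace \eqref{eq:old} by a condition on each cluster separately, for the same algorithm and the same constant $\delta$ (Theorem~\ref{thm:main}). It allows $\delta$ of order $1/\sqrt K$ and an arbitrary dynamic range between clusters. 2) We remove every condition on ratios of magnitudes when three iterations per cluster are allowed (Theorem~\ref{thm:three}). 3) We show that the first condition is sharp and that the number three is optimal (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:threshold}). 4) We deduce measurement bounds for Gaussian matrices (Theorem~\ref{thm:gauss}).

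As in Davenport and Wakin~\cite{DW}, we view the correlation vector as a perturbation of the unrecovered part of the signal. The main new step is to find the smallest perturbation that can mislead the two stages taken together. A second step controls the zero entries that are selected along with a short cluster.

\section{Notations}
We write $[n]=\{1,\dots,n\}$. An \emph{interval} $[i,j]$ is a set of consecutive indices in $[n]$, and its length is its cardinality. Two intervals are \emph{$\ell$-separated} if at least $\ell$ indices lie between them. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The restriction of $x$ to $S$ is $x_S$, padded with zeros when convenient, and $\mathbf 1_j$ is the $j$th coordinate vector. The columns of $\Phi\in\mathbb C^{m\times n}$ indexed by $T$ form $\Phi_T$, and $P_T^\perp$ is the orthogonal projection onto the orthogonal complement of their span. The columns need not have unit norm. We put
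\[
E=\Phi^H\Phi-I,
\]
and write $E_{Y,Z}$ for the submatrix with rows in $Y$ and columns in $Z$. For nonzero vectors $u,v$ we use the symmetric quantity
\begin{equation}\label{eq:sin}
\sin(u,v)=\sqrt{1-\frac{|u^Hv|^2}{\norm u^2\norm v^2}}
=\min_{\lambda\in\mathbb C}\frac{\norm{u-\lambda v}}{\norm u}
=\min_{\lambda\in\mathbb C}\frac{\norm{v-\lambda u}}{\norm v}.
\end{equation}

\section{The TSGBOMP Algorithm}
The signal model is that of~\cite{MC}. Fix positive integers $b,p$, put $B=pb$, and let $L\ge B$ and $L'=L+2B-b$. The length $n\ge 2L'+B$ is a multiple of $L$, and $[n]$ is partitioned into consecutive \emph{windows} of length $L$. The support of $x\in\mathbb C^n$ consists of $r$ pairwise $L'$-separated intervals $C_1,\dots,C_r$, listed from left to right and called \emph{clusters}. Their lengths belong to $\{b,2b,\dots,pb\}$ and sum to $Kb$. In particular $r\le K$. For a cluster $C=[\alpha,\beta]$ define
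\[
\eta_C=\min\{|x_\alpha|,|x_\beta|\},\qquad\text{and put}\qquad
\kappa(x)=\min_C\frac{\eta_C}{\norm{x_C}}.
\]
Rescaling the clusters separately does not change $\kappa(x)$.

The algorithm starts from $T=\emptyset$. While $\norm{P_T^\perp y}>\epsilon$ and fewer than $K$ iterations have been made, it repeats the following steps.\footnote{In~\cite{MC} the loop also continues when the residual norm equals $\epsilon$. We use the strict inequality so that the noiseless algorithm halts at zero residual.}
\begin{enumerate}
\item Compute $c=\Phi^HP_T^\perp y$.
\item Choose a window $W$ that maximizes $\norm{c_W}$.
\item Among the intervals of length $B$ that meet $W$, choose an interval $J$ that maximizes $\norm{c_J}$.
\item Replace $T$ by $T\cup J$.
\end{enumerate}
The output is $T$ and the least squares estimate $\hat x$ supported on $T$. Ties are resolved arbitrarily unless we say otherwise. An interval $J$ that covers a cluster shorter than $B$ also contains zero entries of $x$. We therefore say that the support is \emph{recovered} if $\supp(x)\subseteq T$ at termination, and that the algorithm \emph{fails} otherwise.

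\section{Signal recovery using TSGBOMP}
\subsection{Definitions and lemmas related to the PIBRIC}\label{sec:lemmas}
\begin{define}[\cite{MC}]
A subset of $[n]$ is \emph{admissible} if it is contained in the union of
\begin{enumerate}
\item pairwise $L'$-separated intervals (\emph{true clusters}) with lengths in $\{b,\dots,pb\}$ and total length at most $(K-1)b$, and
\item at most two intervals (\emph{pseudo blocks}) of length at most $L'$ that avoid the true clusters.
\end{enumerate}
The PIBRIC $\delta=\delta_{b,p,L',L'}(K-1,2)$ is the maximum of $\norm{E_{Y,Y}}$ over admissible sets $Y$.
\end{define}
In~\cite{MC} the pseudo blocks have length exactly $L'$. Shorter ones give no new admissible sets; compare~\cite[Lemma 4.3]{MC}. Indeed, a short pseudo block can be lengthened within its gap, unless this is an end gap of length less than $L'$. In that case one slides the adjacent true cluster to the end of $[n]$ and places a full pseudo block next to it.

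We also use the constant $\Delta$, defined as the maximum of $\norm{E_{Y,Y}}$ over all unions $Y$ of $r$ intervals of length at most $3B$ and one interval of length at most $L$.

A \emph{partial cover} is a union of intervals of length $B$ that contain distinct clusters of $x$, one cluster each. The effect of the zero entries in a partial cover is measured by
\begin{equation}\label{eq:theta}
q=\begin{cases}0,&\text{if all clusters have length }B,\\ \min\{r,20p\},&\text{otherwise},\end{cases}
\qquad\qquad \theta=\frac{\delta}{1-q\delta}.
\end{equation}
If $(q+1)\delta<1$, then $0\le\theta<1$. For $p=1$ we always have $\theta=\delta$.

In the next two lemmas $T\subseteq[n]$, $U$ is an interval of length at most $L$, and
\[
V=(\supp(x)\cup U)\setminus T,\qquad Q=\Phi_V^HP_T^\perp\Phi_V-I.
\]

\begin{lem}[Projected matrix]\label{lem:proj}
\begin{enumerate}
\item[(a)] If $\norm{E_{V\cup T,V\cup T}}\le\gamma<1$, then $\norm Q\le\gamma$. In particular, $\norm Q\le\Delta$ if $\Delta<1$ and $T$ is a union of intervals of length $B$ that each meet $\supp(x)$.
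\item[(b)] If $T$ is a partial cover and $(q+1)\delta<1$, then $\norm{E_{T,T}}\le\max\{q,1\}\delta$ and $\norm Q\le\theta$.
\end{enumerate}
\end{lem}

\begin{lem}[Correlation vector]\label{lem:corr}
Let $z=x_{[n]\setminus T}$, $S=\supp(z)$ and $c=\Phi^HP_T^\perp y$. If $\norm Q\le\gamma<1$, then
\begin{align}
\norm{(c-z)_{S\cup U}}&\le\gamma\norm z+\sqrt{1+\gamma}\,\epsilon,\label{eq:corr}\\
\norm{P_T^\perp y}&\ge\sqrt{1-\gamma}\,\norm z-\epsilon.\label{eq:res}
\end{align}
\end{lem}
Both lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Recovery guarantee}
The following two theorems hold for real and for complex data.

\begin{thm}\label{thm:main}
Let $(q+1)\delta<1$, and let $\theta$ be given by \eqref{eq:theta}. Suppose that every cluster $C$ of $x$ satisfies
\begin{equation}\label{eq:main}
\eta_C>\theta\,\min\left\{\sqrt{4r-2}\,\norm{x_C},\ \sqrt2\,\norm x\right\}+\sqrt{2(1+\theta)}\,\epsilon.
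\end{equation}
For clusters of length one, if there are any, suppose also that $\sqrt{1-\theta}\,\norm{x_C}>2\epsilon$. Then each iteration of TSGBOMP covers a new cluster completely. The algorithm stops after exactly $r\le K$ iterations with the support recovered, and
\[
\norm{\hat x-x}\le\frac{\epsilon}{\sqrt{1-\max\{q,1\}\delta}}.
\]
If all clusters have length $B$, then $T=\supp(x)$. In particular, for $\epsilon=0$ we have $\hat x=x$ whenever
\begin{equation}\label{eq:noiseless}
\delta<\left(\frac{\sqrt{4r-2}}{\kappa(x)}+q\right)^{-1}.
\end{equation}
All these statements remain true with $(\delta,q)$ replaced by $(\Delta,0)$.
\end{thm}

The end entries cease to matter if a cluster may be covered in several pieces.

\begin{thm}\label{thm:three}
Let $r\ge2$. Allow TSGBOMP at least $3r$ iterations, and resolve ties in step 3 in favor of an interval with the largest number of indices outside $T$. If
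\begin{equation}\label{eq:three}
\Delta<\frac1{\sqrt{4r-2}},\qquad
x_{\min}>\frac{2\sqrt{1+\Delta}\,\epsilon}{1-\Delta\sqrt{4r-2}},
\end{equation}
then every iteration selects a new index of $\supp(x)$. The algorithm stops within $3r$ iterations with the support recovered, and $\norm{\hat x-x}\le\epsilon/\sqrt{1-\Delta}$.
\end{thm}
For $\epsilon=0$ the second inequality in \eqref{eq:three} holds for every signal. The two theorems are proved in Sections~\ref{sec:step} and~\ref{sec:overall}. The next result shows that each term in \eqref{eq:main} and \eqref{eq:noiseless} is needed, as is the number $3r$. Note that $\norm E\le\gamma$ implies $\delta\le\gamma$ and $\Delta\le\gamma$.

\begin{thm}\label{thm:sharp}
Let $K\ge2$, $0<\kappa<1/\sqrt2$ and $0<\gamma<1$, and let $n$ be sufficiently large. In each of the following cases there are a real $n\times n$ matrix $\Phi$ and a real signal $x$ with $r=K$ clusters of length $b$ that have the stated properties, however ties are resolved. Except in (b), there is no noise.
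\begin{enumerate}
\item[(a)] Let $b\ge2$, $L>B$ and $\gamma>\kappa/\sqrt{4K-2}$. Then $\norm E\le\gamma$, $\kappa(x)=\kappa$, and TSGBOMP fails. If $\gamma>\kappa/\sqrt{4K-4}$, the columns of $\Phi$ can be taken to have unit norm.
\item[(b)] Let $b\ge2$, $L>B$ and $\gamma\sqrt{2Kb}+\sqrt{2(1-\gamma)}\,\epsilon>1$. Then $\norm E\le\gamma$, all nonzero entries of $x$ equal $1$, and TSGBOMP fails for some noise with $\norm e\le\epsilon$.
\item[(c)] Let $p\ge2$ and $\omega>0$. Then $\delta\le\frac1{p-1}+\frac2{K-1}+\omega$, $\kappa(x)\ge\kappa$, and TSGBOMP fails.
\item[(d)] Let $b\ge3$. Then $\norm E\le\gamma$, the columns of $\Phi$ have unit norm, and TSGBOMP needs at least $3r$ iterations to cover the support.
\end{enumerate}
\end{thm}
\begin{proof}
The constructions are given in Appendix~\ref{app:sharp}.
\end{proof}

\begin{cor}\label{cor:threshold}
Let $b\ge2$, $L>B$, $K\ge2$ and $0<\kappa<1/\sqrt2$. Let $\delta^*$ be the largest number such that, in all dimensions, $\delta<\delta^*$ guarantees noiseless recovery within $K$ iterations of every signal with $K$ blocks and $\kappa(x)\ge\kappa$. For $p=1$,
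\[
\delta^*=\frac{\kappa}{\sqrt{4K-2}}.
\]
For $p\ge2$,
\[
\max\left\{\frac{\sqrt{4K-2}}{\kappa},\ \frac{\min\{K,p\}}6\right\}\le\frac1{\delta^*}\le\frac{\sqrt{4K-2}}{\kappa}+\min\{K,20p\}.
\]
\end{cor}
\begin{proof}
Combine \eqref{eq:noiseless} and $r\le K$ with parts (a) and (c) of Theorem~\ref{thm:sharp}, using $\frac1{p-1}+\frac2{K-1}\le6/\min\{K,p\}$.
\end{proof}

For example, let $p=1$ and $\epsilon=0$, and let the nonzero entries have equal magnitude, which is the best case for \eqref{eq:old}. That condition needs $\delta<4/(K\sqrt b)$. Condition \eqref{eq:main} needs only $\delta<1/\sqrt{2Kb}$, and this is sharp for $L>b\ge2$ by Theorem~\ref{thm:sharp}(b). The general comparison is as follows.

\begin{prop}\label{prop:compare}
Suppose that all clusters have length $B$ (as they do when $p=1$), or that $K\ge80p^{3/2}$, or that $b\ge11$. Then the hypotheses of~\cite[Theorem 4.1]{MC}, real or complex, imply those of Theorem~\ref{thm:main}.
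\end{prop}
\begin{proof}
The calculation is given in Appendix~\ref{app:compare}.
\end{proof}

We do not claim this implication in the remaining range, where short clusters are present. For such signals the argument in~\cite[Section IV-C]{MC} has a gap. It counts the selected intervals and the unidentified clusters as $K$ blocks in total, although they can contain nearly $pK$ blocks. This amounts to using Lemma~\ref{lem:proj}(b) with $q=0$, which the example for Theorem~\ref{thm:sharp}(c) rules out in general. The gap can be closed by enlarging $\delta$ to cover the sets $\supp(x)\cup T\cup U$ for all partial covers $T$. With that constant, Lemma~\ref{lem:proj}(a) lets us take $q=0$, and the proof of Proposition~\ref{prop:compare} applies to all parameters.

\subsection{Condition for true cluster selection at step $k$ $(k\ge1)$}\label{sec:step}
The next lemma does not involve the matrix. It bounds from below the distance between a clustered vector $z$ and any vector $c$ that misleads the two stages.

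\begin{lem}\label{lem:margin}
Let the support $S$ of $z$ consist of $s\ge1$ pairwise $L'$-separated intervals of length at most $B$, again called clusters, and define $\eta_C$ from $z$. Let $W$ and $J$ be chosen by steps 2 and 3 from an arbitrary $c\in\mathbb C^n$.
\begin{enumerate}
\item[(a)] If $J$ contains no cluster, there are a cluster $C$ and an interval $U$ of length at most $L$ such that
\[
\norm{(c-z)_{S\cup U}}\ge\frac{\eta_C}{\sqrt2}\max\left\{1,\frac{\norm z}{\sqrt{2s-1}\,\norm{z_C}}\right\}.
\]
\item[(b)] If $W$ or $J$ is disjoint from $S$, there is an interval $U$ of length at most $L$ such that
\[
\norm{(c-z)_{S\cup U}}\ge\frac{\norm z}{\sqrt{N_s}},\qquad N_s=\max\{4s-2,3\}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Put $t=\norm{c_W}$. If $t=0$, then $c=0$ and both claims are immediate. Let $t>0$. A cluster meets at most two windows, so
\begin{equation}\label{eq:two}
\norm{c_{C'}}^2\le2t^2\quad\text{for every cluster }C'.
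\end{equation}
Under either hypothesis we find a cluster $C$, an end point $j$ of $C$, an interval $U$ of length at most $L$, and a set $O\subseteq U\setminus S$ such that
\begin{equation}\label{eq:witness}
|c_j|\le\norm{c_O},\qquad t\le\norm{c_{C\cup O}}.
\end{equation}

\emph{Case 1: $W\cap S=\emptyset$.} Take $O=U=W$, any cluster $C$ and either end point $j$. Since $j$ lies in some window, $|c_j|\le t$, and \eqref{eq:witness} holds.

\emph{Case 2: $W$ meets a cluster $C$.} Under either hypothesis $J$ does not contain $C$, so it misses an end point $j$ of $C$. The interval $W\cup J$ has length at most $L+B-1<L'$ and meets no other cluster. Any interval of length $B$ containing $C$ meets $W$ and competes with $J$ in step 3. Hence
\begin{equation}\label{eq:compete}
\norm{c_C}\le\norm{c_J}.
\end{equation}
Cancelling the common indices, as in~\cite{MC}, gives $|c_j|\le\norm{c_{C\setminus J}}\le\norm{c_{J\setminus C}}$. Choose $U\in\{W,J\}$ to maximize $\norm{c_{U\setminus C}}$, and put $O=U\setminus C$. Then $|c_j|\le\norm{c_O}$, and $t^2\le\norm{c_C}^2+\norm{c_{W\setminus C}}^2\le\norm{c_{C\cup O}}^2$. This proves \eqref{eq:witness}.

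Put $D=C\cup O$ and $Y=S\cup O$. By \eqref{eq:two} and \eqref{eq:witness},
\begin{equation}\label{eq:share}
\norm{c_Y}^2\le\norm{c_D}^2+2(s-1)t^2\le(2s-1)\norm{c_D}^2.
\end{equation}

To prove (a), note that $z_O=0$. Thus for every $\lambda\in\mathbb C$,
\[
\norm{(z-\lambda c)_D}^2\ge\bigl(|z_j|-|\lambda c_j|\bigr)^2+|\lambda c_j|^2\ge\frac{|z_j|^2}2\ge\frac{\eta_C^2}2.
\]
The choice $\lambda=1$ gives the first bound in (a). Minimizing over $\lambda$ gives $\sin(z_D,c_D)\ge\sigma$, where $\sigma=\eta_C/(\sqrt2\norm{z_C})$. By the symmetry in \eqref{eq:sin} and by \eqref{eq:share}, every $\lambda$ satisfies
\[
\norm{(c-\lambda z)_Y}\ge\norm{(c-\lambda z)_D}\ge\sigma\norm{c_D}\ge\frac{\sigma\norm{c_Y}}{\sqrt{2s-1}}.
\]
Hence $\sin(z_Y,c_Y)\ge\sigma/\sqrt{2s-1}$. Using \eqref{eq:sin} again, we get $\norm{(z-c)_Y}\ge\sigma\norm z/\sqrt{2s-1}$, which is the second bound.

To prove (b), we check that $\norm{c_Y}^2\le N_s\norm{c_O}^2$. In Case 1, \eqref{eq:two} gives $\norm{c_Y}^2\le(2s+1)\norm{c_O}^2$, and $2s+1\le N_s$. In Case 2 the interval $J$ is disjoint from $S$, so \eqref{eq:compete} gives $\norm{c_C}\le\norm{c_O}$. Then \eqref{eq:share} gives $\norm{c_Y}^2\le(4s-2)\norm{c_O}^2$. Since $\norm{(c-\lambda z)_Y}\ge\norm{c_O}$ for all $\lambda$, we conclude that $\sin(z_Y,c_Y)\ge1/\sqrt{N_s}$. Now (b) follows from \eqref{eq:sin}.
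\end{proof}

\subsection{Condition for overall success}\label{sec:overall}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
First we check that every cluster satisfies
\begin{equation}\label{eq:nostop}
\sqrt{1-\theta}\,\norm{x_C}>2\epsilon.
\end{equation}
For length one this is assumed. Otherwise \eqref{eq:main} gives $\norm{x_C}\ge\sqrt2\,\eta_C>2\theta\norm{x_C}+2\epsilon$, and \eqref{eq:nostop} follows from $\sqrt{1-\theta}\ge1-2\theta$.

Suppose that the first $k<r$ iterations have covered $k$ distinct clusters. Then $T$ is a partial cover. An interval of length $B$ meets at most one cluster, so $z=x_{[n]\setminus T}$ consists of the other $s=r-k$ clusters. By Lemma~\ref{lem:proj}(b), Lemma~\ref{lem:corr} applies with $\gamma=\theta$ for every $U$. By \eqref{eq:res} and \eqref{eq:nostop}, the algorithm performs another iteration.

Assume that the new interval $J$ contains no cluster of $z$. Take $C$ and $U$ from Lemma~\ref{lem:margin}(a), and let $\mu\ge1$ be the maximum that appears there. Then \eqref{eq:corr} gives
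\[
\frac{\eta_C}{\sqrt2}\le\frac{\theta\norm z+\sqrt{1+\theta}\,\epsilon}{\mu}
\le\theta\min\left\{\norm z,\sqrt{2s-1}\,\norm{x_C}\right\}+\sqrt{1+\theta}\,\epsilon.
\]
This contradicts \eqref{eq:main}, since $\norm z\le\norm x$ and $s\le r$. So $J$ covers a new cluster.

After $r$ iterations $\supp(x)\subseteq T$. The residual is then $P_T^\perp e$, and the algorithm stops. The bound on $\norm{E_{T,T}}$ in Lemma~\ref{lem:proj}(b) shows that $\Phi_T$ has full column rank, and gives the stated bound on $\hat x-x=\Phi_T^\dagger e$.

Inequality \eqref{eq:noiseless} implies $(q+1)\delta<1$ and $\theta\sqrt{4r-2}<\kappa(x)$, hence \eqref{eq:main} with $\epsilon=0$. For the version with $\Delta$, use part (a) of Lemma~\ref{lem:proj} in place of part (b), together with $\norm{E_{T,T}}\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We show by induction that both $W$ and $J$ meet the uncovered support at each iteration. Suppose that this has held so far and that $z=x_{[n]\setminus T}\ne0$. An interval of length $B$ that meets an interval of length at most $B$ removes a prefix or a suffix of it, possibly all of it. Hence the uncovered part of each cluster is an interval or is empty, and Lemma~\ref{lem:margin} applies to $z$ with some $s\le r$.

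By Lemma~\ref{lem:proj}(a), Lemma~\ref{lem:corr} applies with $\gamma=\Delta$. Condition \eqref{eq:three} implies $\sqrt{1-\Delta}\,x_{\min}>2\epsilon$, so the residual norm exceeds $\epsilon$. If the next $W$ or $J$ missed $\supp(z)$, then Lemma~\ref{lem:margin}(b) and \eqref{eq:corr} would give
\[
\sqrt{1+\Delta}\,\epsilon\ge\frac{\norm z}{\sqrt{N_s}}\left(1-\Delta\sqrt{N_s}\right)\ge\frac{x_{\min}}2\left(1-\Delta\sqrt{4r-2}\right).
\]
Here we used $\norm z^2\ge sx_{\min}^2$ and $N_s\le\min\{4s,4r-2\}$. This contradicts \eqref{eq:three} and completes the induction.

Since $W\cup J$ meets only one cluster, $W$ and $J$ meet the uncovered part $R$ of the same cluster. Charge the iteration to that cluster. The iteration removes all of $R$, a proper prefix of $R$, or a proper suffix of $R$.

We claim that a proper prefix is removed at most once per cluster. After such a removal, the $B$ indices immediately to the left of $R$ belong to $T$, and removing a suffix does not alter this. If a later $J$ removed another proper prefix, then $J\setminus T$ would be a proper subset of $R$. Let $J'\supseteq R$ be an interval of length $B$. It meets $W$ because $R$ does. Since $c_T=0$, we have $\norm{c_{J'}}\ge\norm{c_J}$. Moreover, $J'$ has more indices outside $T$ than $J$ has. This contradicts the choice of $J$.

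The same argument applies to suffixes. So each cluster is charged at most three times, and the support is covered within $3r$ iterations. The stopping claim and the error bound follow as before from $\norm{E_{T,T}}\le\Delta$.
\end{proof}

\section{Random Matrices}
We consider the noiseless case. For fixed $b,p,L$, the usual union bound needs $m$ of order $K^3\ln n$ to make $\delta$ of order $1/K$, as \eqref{eq:old} demands even when $x_{\min}=x_{\max}$. The new conditions need only order $K^2\ln n$.

\begin{thm}\label{thm:gauss}
Let $\Phi$ have independent $\mathcal N(0,1/m)$ entries. Let $r\ge2$, $0<\kappa\le1$, $0<\zeta<1$ and
\[
m\ge\frac{72r}{\kappa^2}\left(3rB+L+2(r+1)\ln n+2\ln\frac2\zeta\right).
\]
With probability at least $1-\zeta$, the following statements hold for all signals $x$ with $r$ clusters simultaneously. If $\kappa(x)\ge\kappa$, then TSGBOMP returns $x$ after $r$ iterations. Whatever the value of $\kappa(x)$, the algorithm run as in Theorem~\ref{thm:three} returns $x$ within $3r$ iterations.
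\end{thm}
\begin{proof}
The argument is given in Appendix~\ref{app:gauss}.
\end{proof}

\appendices
\section{Proofs of the Lemmas in Section~\ref{sec:lemmas}}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:proj}}
Part (a) is standard; compare~\cite[Lemma 5]{CW}. We have
\[
\norm{P_T^\perp\Phi_Vv}^2=\min_w\norm{\Phi_Vv+\Phi_Tw}^2,
\]
and this lies between $(1-\gamma)\norm v^2$ and $(1+\gamma)\norm v^2$. For the second sentence, note that a cluster and all intervals of length $B$ that meet it lie in one interval of length at most $3B$.

For part (b) we use repeatedly that $\norm{E_{Y,Z}}\le\delta$ when $Y\cup Z$ is admissible. We also use the following observation.

\smallskip
\noindent$(*)$ \emph{Take $L'$-separated intervals with lengths in $\{b,\dots,pb\}$, such that deleting any one of them leaves total length at most $(K-1)b$. Then their union together with $U$ is admissible.}
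\smallskip

Indeed, $U$ meets at most one member. If it meets $X$, use $X\cup U$ as a pseudo block; its length is at most $L+B-1<L'$. Otherwise use $U$ and any one member as the two pseudo blocks. The other members serve as true clusters.

By $(*)$ the set $\supp(x)\cup U$ is admissible, so $\norm{E_{V,V}}\le\delta$. If $q=0$ or $T=\emptyset$, then $T\subseteq\supp(x)$, and (b) follows from (a). Otherwise $p\ge2$ and $T=\bigcup_{i\in A}I_i$, where $I_i\supseteq C_i$ has length $B$ and $k=|A|\ge1$. It suffices to prove
\begin{equation}\label{eq:blocks}
\norm{E_{T,T}}\le q\delta,\qquad\norm{E_{V,T}}^2\le q\delta^2.
\end{equation}
Indeed, the Schur complement formula $Q=E_{V,V}-E_{V,T}(I+E_{T,T})^{-1}E_{T,V}$ then gives
\[
\norm Q\le\delta+\frac{q\delta^2}{1-q\delta}=\theta.
\]
Put $S=\supp(x)\setminus T$. This set has at most $(K-k)b$ indices.

\emph{The bounds \eqref{eq:blocks} with $r$ in place of $q$.} Each set $I_i\cup I_l$ is covered by two pseudo blocks, so $\norm{E_{T,T}}\le k\delta$. Each set $V\cup I_i$ is admissible as well. One pseudo block is $I_i$, the other is $U$ joined with the cluster of $S$ that it meets, if any, and the remaining clusters of $S$ are true clusters. Hence $\norm{E_{V,T}}^2\le\sum_{i\in A}\norm{E_{V,I_i}}^2\le k\delta^2$.

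\emph{The bounds \eqref{eq:blocks} with $20p$ in place of $q$.} Define \emph{cells} by $X_i=I_i$ for $i\in A$ and $X_i=C_i$ for $i\notin A$. They partition $S\cup T$. If $|i-l|\ge2$, then at least $2L'+b-2(B-b)\ge L'$ indices lie between $X_i$ and $X_l$.

On $S\cup T$ write $E=N+F$, where $N$ keeps the submatrices $E_{X_l,X_i}$ with $|l-i|\le1$ and $F$ keeps the others. Each such submatrix has norm at most $\delta$, since two pseudo blocks cover two cells. The matrix $N_{T,T}$ has three block diagonals and $N_{S,T}$ has two. Thus
\begin{equation}\label{eq:near}
\norm{N_{T,T}}\le3\delta,\qquad\norm{N_{S,T}}\le2\delta.
\end{equation}

Distribute the elements of $A$, in increasing order, cyclically into $g=2p\ge4$ classes $A_1,\dots,A_g$. Put $T_a=\bigcup_{i\in A_a}I_i$. Distinct elements of a class differ by at least $4$, and $|A_a|\le1+(k-1)/g$. So deleting one interval from $T_a$ leaves at most $(k-1)b/2$ indices. We claim that
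\begin{equation}\label{eq:far}
\norm{F_{Y,T_a}}\le2\delta\qquad\text{for }Y\in\{S,T_1,\dots,T_g\}.
\end{equation}

We adapt the decoupling argument of Bourgain and Tzafriri~\cite{BT}. For each $i\in A_a$ draw an independent fair bit, and assign it to those of the cells $X_{i-1},X_i,X_{i+1}$ that exist. These triples are disjoint. Give every other cell its own independent fair bit. Let $u$ and $v$ be supported on $Y$ and $T_a$. Let $u'$ be the part of $u$ on cells with bit $0$, and let $v'$ be the part of $v$ on cells with bit $1$. For $i\in A_a$, the probability that $X_l$ has bit $0$ and $X_i$ has bit $1$ is zero if $|l-i|\le1$, and is $1/4$ otherwise. Therefore
\[
\mathbb E\,[u'^HEv']=\tfrac14u^HFv,\qquad
\mathbb E\norm{u'}^2=\tfrac12\norm u^2,\qquad
\mathbb E\norm{v'}^2=\tfrac12\norm v^2.
\]

Consider the cells retained in forming $u'$ and $v'$. Any two of them are both clusters of $S$ or have indices differing by at least $2$, so they are $L'$-separated. If $u'$ and $v'$ are both nonzero, the union of these cells is admissible, for the following reasons.
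\begin{itemize}
\item If $Y=S$, use one retained cell of $T_a$ as a pseudo block. The rest have at most $(K-k)b+(k-1)b/2\le(K-1)b$ indices.
\item If $Y=T_{a'}$, use one retained cell from each side as a pseudo block. The rest have at most $(k-1)b\le(K-1)b$ indices.
\end{itemize}
Thus $|u'^HEv'|\le\delta\norm{u'}\norm{v'}$ for every outcome. Taking expectations and using the Cauchy--Schwarz inequality gives $\frac14|u^HFv|\le\frac12\delta\norm u\norm v$, which is \eqref{eq:far}.

Finally, $(*)$ gives $\norm{E_{U,T_a}}\le\delta$ for each $a$. Together with \eqref{eq:near} and \eqref{eq:far}, this yields
\begin{align*}
\norm{E_{T,T}}&\le(2g+3)\delta\le20p\,\delta,\\
\norm{E_{V,T}}^2&\le\norm{E_{S,T}}^2+\norm{E_{U,T}}^2\le\left[(2\sqrt g+2)^2+g\right]\delta^2\le10g\,\delta^2=20p\,\delta^2,
\end{align*}
where we used $2\le\sqrt g$. This proves \eqref{eq:blocks}.\qed

\subsection{Proof of Lemma~\ref{lem:corr}}
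We have $P_T^\perp y=P_T^\perp\Phi_Vz_V+P_T^\perp e$. The singular values of $P_T^\perp\Phi_V$ lie in $[\sqrt{1-\gamma},\sqrt{1+\gamma}]$, which gives \eqref{eq:res}. Both $c$ and $z$ vanish on $T$, and
\[
(c-z)_V=Qz_V+(P_T^\perp\Phi_V)^He.
\]
This gives \eqref{eq:corr}.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
In all constructions the clusters have length $b$ and are $(L'+3B)$-separated. Call the indices within distance $B$ of a cluster its \emph{neighborhood}. No interval of length at most $L'$ meets two neighborhoods. We specify a real symmetric $E$ with $\norm E\le1$ and take $\Phi=(I+E)^{1/2}$.

We use the following elementary fact. For real vectors $x\ne0$ and $v$, there is a symmetric $E$ with
\begin{equation}\label{eq:reflect}
Ex=v,\qquad\norm E=\norm v/\norm x.
\end{equation}
A suitable multiple of a reflection, or of the identity, has these properties.

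Parts (a) and (b) force an error in the first iteration, as do the examples for OMP and BOMP in~\cite{Mo,Wen}. In both parts $C_1=[1,b]$, and every other cluster meets two windows. The index $B+1$ lies in the first window because $L>B$. We arrange that the first interval selected is $[2,B+1]$. All $K$ clusters then still have uncovered indices, so the remaining $K-1$ iterations cannot cover the support.

\subsection{Part (a)}
Let $f$ be a unit vector supported on $C_1$, with positive entries there, such that $f_1=\kappa\le f_b$. Put
\[
t=(1-\kappa^2/2)^{-1/2},\qquad h=t^2\left(f+\frac\kappa2(\mathbf 1_{B+1}-\mathbf 1_1)\right).
\]
Direct calculation gives
\[
h_1=h_{B+1},\qquad\norm h=t,\qquad f^T(h-f)=0,\qquad\norm{h-f}=t\kappa/\sqrt2.
\]
Let $w$ be supported on $C_2\cup\dots\cup C_K$, with positive entries there and with norm $t$ in each of the $2(K-1)$ windows involved. Take the interior entries of these clusters small enough that $\kappa(w)\ge\kappa$. This is possible since $\kappa<1/\sqrt2$. For $\tau>0$ set
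\[
x=f+w,\qquad v=h-f+\tau\mathbf 1_{B+1},\qquad c=x+v.
\]
Then $\kappa(x)=\kappa$ and $v\perp x$.

For the vector $c$, the first window has norm greater than $t$, and all others have norm at most $t$. Also $c_{B+1}>c_1>0$ and $c_2>0$. So $[2,B+1]$ is the unique choice whenever $\Phi^Ty$ is a positive multiple of $c$.

Put $\lambda=\norm x^2/\norm c^2$, so that $\lambda c$ is the projection of $x$ on the line through $c$. Use \eqref{eq:reflect} to obtain $Ex=\lambda c-x$. Then $\Phi^Ty=\lambda c$, and as $\tau\to0$,
\[
\norm E=\sin(x,c)=\frac{\norm v}{\norm c}\longrightarrow\frac{t\kappa/\sqrt2}{t\sqrt{2K-1}}=\frac\kappa{\sqrt{4K-2}}.
\]

For unit norm columns take instead $E=(vw^T+wv^T)/\norm w^2$. The supports of $v$ and $w$ are disjoint, so $E$ has zero diagonal. Moreover $Ex=v$, so $\Phi^Ty=c$, and $\norm E=\norm v/\norm w\to\kappa/\sqrt{4K-4}$. In either case a small $\tau$ gives $\norm E\le\gamma$.

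\subsection{Part (b)}
Let $x$ equal $1$ on the clusters, and put $v=(\frac12+\tau)(\mathbf 1_{B+1}-\mathbf 1_1)$. For small $\tau>0$ the hypothesis gives $\norm v\le\gamma\norm x+\sqrt{1-\gamma}\,\epsilon$. Split $v=v'+v''$ with $\norm{v'}\le\gamma\norm x$ and $\norm{v''}\le\sqrt{1-\gamma}\,\epsilon$. Use \eqref{eq:reflect} to obtain $Ex=v'$, and put $e=\Phi^{-1}v''$. Then $\norm E\le\gamma$, $\norm e\le\epsilon$ and $c=\Phi^Ty=x+v$.

The squared norm of $c$ exceeds $b-1$ on the first window and is at most $b-1$ on every other window. Also $c_{B+1}>c_1>0$ and $c_2=1$. Thus the algorithm either stops at once or selects $[2,B+1]$. In both cases it fails.

\subsection{Part (c)}
We may assume $\omega<1$. For $i<K$ let $Z_i$ consist of the $B-b$ indices following $C_i$, and put $Z=\bigcup_{i<K}Z_i$. Choose $x$ positive on the clusters with $\kappa(x)\ge\kappa$. Scale the clusters so that the entries on $C_1,\dots,C_{K-1}$ are at least $1$ and $\norm{x_{C_K}}<1$.

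Let $u$ be the unit vector supported on $Z\cup C_K$ that is a positive constant on $Z$ and equals $\sqrt\omega\,x_{C_K}/\norm{x_{C_K}}$ on $C_K$. Take $E=-uu^T$, so that $\norm{E_{Y,Y}}=\norm{u_Y}^2$. The set $Z$ has $(K-1)(p-1)b$ indices. The true clusters of an admissible set contain at most $(K-1)b$ of them, and each pseudo block contains at most $(p-1)b$. Hence
\[
\delta\le\frac1{p-1}+\frac2{K-1}+\omega.
\]

Suppose that $T$ is a union of some of the intervals $C_i\cup Z_i$ with $i<K$, and put $V=[n]\setminus T$. The Schur complement formula gives
\[
\Phi_V^TP_T^\perp\Phi_V=I-\frac{u_Vu_V^T}{\norm{u_V}^2},\qquad
c_V=x_V-\frac{u^Tx}{\norm{u_V}^2}\,u_V,
\]
where $u^Tx>0$. For each unselected $i<K$, the vector $c$ therefore equals $x$ on $C_i$ and has no zero entry on $Z_i$. It vanishes outside $\supp(x)\cup Z$. Its restriction to $Z\cup C_K$ is an orthogonal projection of $x_{C_K}$, so it has norm less than $1$.

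It follows that, while some $C_i$ with $i<K$ is unselected, the chosen window meets such a cluster, and the chosen interval is $C_i\cup Z_i$. After $K-1$ iterations $u_V$ is parallel to $x_V$. The residual is then zero, and the algorithm stops without $C_K$.

\subsection{Part (d)}
We may assume $\gamma\le1/2$. Keep the clusters at distance at least $B$ from the ends of $[n]$. Put $\mu=\gamma/2$, and choose $\nu>0$ with $b\nu^2<\gamma^2\mu^2$. On each cluster $[\alpha,\beta]$ let $x_\alpha=1$ and $x_\beta=\mu$, and let the interior entries equal $\nu$.

For each cluster give $E$ the entry $\gamma$ at $(\alpha,\alpha-B+1)$, at $(\beta,\beta+B-1)$ and at the transposed positions. All other entries are zero. These index pairs are disjoint, so $E$ has zero diagonal and norm $\gamma$. In the neighborhood of a cluster, the nonzero entries of $\Phi^Ty$ are
\[
\gamma\ \text{at }\alpha-B+1,\qquad 1\ \text{at }\alpha,\qquad\nu\ \text{in the interior},\qquad\mu\ \text{at }\beta,\qquad\gamma\mu\ \text{at }\beta+B-1.
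\]

Consider the first iteration whose window meets this neighborhood. The square of the entry at $\alpha$ exceeds the sum of the other squares, so $W$ and $J$ contain $\alpha$. The interval $[\alpha-B+1,\alpha]$ has squared norm $1+\gamma^2$. Any other candidate containing $\alpha$ has at most $1+\mu^2+b\nu^2<1+\gamma^2$. So $J=[\alpha-B+1,\alpha]$. The selected columns are orthogonal to all unselected ones, and the only effect on $c$ is to set $c_J=0$.

At the next such iteration the entry at $\beta$ dominates in the same way, because $2\gamma^2\mu^2<\mu^2$. Since $b\nu^2<\gamma^2\mu^2$, the chosen interval is $[\beta,\beta+B-1]$. This and all later selections in the neighborhood again only set $c_J=0$. The interior of the cluster is nonempty and still uncovered. So each cluster needs at least three iterations.\qed

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
Put
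\[
M=\frac K{4\sqrt{B'}}+\sqrt{B'(K+1)},
\]
and let $\rho$ be the coefficient of $x_{\max}$ in \eqref{eq:old}. Since $\delta\le1/\sqrt{K+1}$, we have $\rho\ge\delta\sqrt b\,M$.

The complex condition in~\cite{MC} replaces $\rho$ by
\[
\rho'=\frac{\delta\sqrt{Kb}+(1-\delta^2)\rho}{\sqrt{(1-\delta^2)^2+\delta^2}}\ge\delta+(1-\delta^2)\rho.
\]
It forces $\rho'<1$. As $\delta^2<1/3$, this gives $\rho<3/2$ and $\delta\rho<1$, so $\rho'\ge\rho$. The noise term in~\cite{MC} is the same in both cases and is at least $2\epsilon$. Hence both conditions imply
\begin{equation}\label{eq:weak}
x_{\min}>\delta\sqrt b\,Mx_{\max}+2\epsilon.
\end{equation}

Next we check that
\begin{equation}\label{eq:qM}
q\le\sqrt b\,\bigl(M-\sqrt{2K}\bigr).
\end{equation}
We always have $M\ge\sqrt{2K}$. This is clear for $B'\ge2$, and for $B'=1$ it follows from $M^2\ge K^2/16+K/2+K+1\ge2K$. So \eqref{eq:qM} holds for $q=0$.

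Now let $p\ge2$, so that $2\le B'\le pb$. If $K\ge80p^{3/2}$, the right side of \eqref{eq:qM} is at least $K/(4\sqrt p)\ge20p$. If $b\ge11$, then $B'\ge6p$, and the right side is at least
\[
\sqrt{11pK}\,(\sqrt6-1)\ge\sqrt{20pK}\ge q.
\]

By \eqref{eq:weak}, $\delta<1/(\sqrt b\,M)$. Then \eqref{eq:qM} gives $1-q\delta\ge\sqrt{2K}/M$, and so $\theta\sqrt{2K}\le\delta M$. Since $\norm x\le\sqrt{Kb}\,x_{\max}$, inequality \eqref{eq:weak} yields
\[
x_{\min}>\sqrt2\,\theta\norm x+2\epsilon.
\]
This implies $\theta<1$, which is equivalent to $(q+1)\delta<1$, and it implies \eqref{eq:main}. It also gives $\sqrt{1-\theta}\,\norm{x_C}\ge(1-\sqrt2\,\theta)\norm{x_C}>2\epsilon$ for every cluster.\qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
We use the following bound~\cite[Theorem II.13]{DS}. If $|Y|\le m$ and $\tau>0$, then with probability at least $1-2e^{-m\tau^2/2}$ all singular values of $\Phi_Y$ lie within $\sqrt{|Y|/m}+\tau$ of $1$.

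Every set in the definition of $\Delta$ is contained in one of at most $n^{r+1}$ sets of size at most $3rB+L$. Put
\[
\tau^2=\frac2m\left((r+1)\ln n+\ln\frac2\zeta\right),\qquad\lambda=\sqrt{\frac{3rB+L}m}+\tau.
\]
The assumption on $m$ gives $\lambda^2\le\kappa^2/(36r)$. By the union bound, with probability at least $1-\zeta$,
\[
\Delta\le2\lambda+\lambda^2\le3\lambda\le\frac\kappa{2\sqrt r}<\frac\kappa{\sqrt{4r-2}}.
\]
Now apply Theorem~\ref{thm:main} with $(\Delta,0)$ in place of $(\delta,q)$, and Theorem~\ref{thm:three}.\qed

\end{document}
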